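\documentclass[twocolumn,amsmath,amssymb,prl]{revtex4}
\usepackage{bm}
\newcommand{\sgn}{\mathop{\rm sgn}\nolimits}
\newcommand{\br}{{\bf r}}
\newcommand{\bn}{{\bf \hat n}}
\newcommand{\bZ}{{\bf Z}}

\begin{document}

\title{A staircase in the noise entropy of optimal population codes\\
for exponential inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how a population of neurons should divide a $d$--dimensional input space among $q$ equally likely responses. In the small noise approximation, with noise added to the shared input, the information lost is proportional to the probability--weighted area of the boundaries between responses. For independent two--sided exponential inputs of unit scale, we prove that the least area tends to $\sqrt{k/2}$ when $d^{k-1}\ll q\ll d^{k}$, for each fixed integer $k\ge1$. This limit is reached by pooling the outcomes of a winner--take--all competition among sums of $k$ inputs. In any codes that reach it, the boundary normals approach, in mean square, vectors with $2k$ nonzero components of equal size. For $N$ binary neurons using all $2^N$ patterns equally, with $\ln d\ll N\ll d$, the least area is asymptotic to $[N\ln2/(2\ln(d/N))]^{1/2}$.
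\end{abstract}

\maketitle

A sensory stimulus is reported to the rest of the brain by the joint activity of many neurons. According to the efficient coding hypothesis, this activity should carry as much information as the noise allows \cite{attneave,barlow}, so that the responses of cells ought to be predictable from the statistics of their inputs \cite{laughlin}. Natural inputs have many dimensions, and their distributions often have nearly exponential tails \cite{ruderman}. Both features should matter for the design of a code.

Sharpee and Bialek \cite{sharpee} turned the coding problem for one spiking neuron into a problem of geometry. When the noise is weak, the information lost is proportional to the area of the surface between spiking and silence, weighted by the input density. They found planar optima for Gaussian inputs and curved ones for two exponential inputs, and they set aside patterns of activity across cells. Fitzgerald and Sharpee \cite{fitzgerald} derived the local equations for a network, and solved them numerically for two cells with two exponential inputs. Here we ask what happens when both the number of exponential inputs and the number of response patterns are large. How does the unavoidable loss grow with the number of patterns, and what do the best boundaries compute?

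In geometry, finding a partition of least area is called a multi--bubble problem \cite{survey}. For the Gaussian density it was solved by Milman and Neeman \cite{milman} when the number of domains exceeds the dimension by at most one. There are also comparison theorems under a positive lower bound on the weighted curvature \cite{levygromov}, which the exponential density lacks. For a single domain, Yu \cite{yu} found the sharp small volume asymptotics for products of log--concave densities in terms of the logarithmic Sobolev constant, but for exponential inputs that constant is zero. The inequality of Bobkov and Houdr\'e \cite{bobkovhoudre} does apply, and it bounds the total area below by a constant. In fact no bound that considers only the probability of each domain separately can give a total above $1/2$, because a threshold on one input has area equal to its probability and each piece of boundary is shared by two domains. We know of no earlier sharp result for many domains and many exponential inputs.

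Our model is the following. The input $\br$ has $d$ independent components,
\begin{equation}
P(\br)=2^{-d}\exp\Big(-\sum_{j=1}^d|r_j|\Big).
\label{input}
\end{equation}
Noise of amplitude $\sigma$ is added to $\br$, and all cells see the same noisy signal. A code assigns one of finitely many response patterns to each signal. It is therefore a partition of the input space into domains $G_i$, and we write $\gamma$ for the union of their boundaries and $\bn$ for the unit normal. The domains may be curved or disconnected \cite{regularity}.

The transmitted information is $H_{\rm response}-H_{\rm noise}$. With $q$ responses the first term is at most $\log q$, and we hold it at this maximum by making the responses equally likely. For the second term we adopt the approximation of Ref.~\cite{sharpee}. The response is uncertain only in a thin strip around $\gamma$, where two patterns compete, so that
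\begin{equation}
H_{\rm noise}\approx\sigma S,\qquad S=\int_\gamma ds\,P(\br),
\label{area}
\end{equation}
with numerical factors absorbed in $\sigma$. A piece of boundary counts once, however many cells change state across it \cite{private}. The noise is taken to zero first, at fixed $d$ and $q$, and all of our results are statements about $S$. Let $S_{\min}(d,q)$ be the infimum of $S$ over codes with $q$ equally likely responses.

Gaussian inputs provide a benchmark. For independent components of equal variance, and $q\le d+1$, the best domains are the Voronoi cells of $q$ equidistant points \cite{milman}. If each component has variance $2$, as in Eq~(\ref{input}), it follows that in every dimension \cite{gaussian}
\begin{equation}
S_{\rm Gauss}\ge[1-o(1)]\sqrt{\tfrac12\ln q},\qquad q\to\infty.
\label{gauss}
\end{equation}
No supply of Gaussian inputs can keep the loss bounded as the number of responses grows.

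Exponential inputs behave differently. Suppose the response names the component with the largest $|r_j|$, so that $q=d$. Adding up the surfaces on which two components tie for first place gives
\begin{equation}
S=\sqrt2\binom d2\int_0^\infty\!dy\,e^{-2y}(1-e^{-y})^{d-2}=\frac1{\sqrt2}
\end{equation}
for every $d\ge2$. Our main result shows that this value is the first of a sequence of optimal levels. To state it, let $V_k$ be the set of unit vectors having exactly $2k$ nonzero components, each equal to $\pm1/\sqrt{2k}$.

{\em For every $0<\eta<1/4$ there is a constant $C=C(\eta)$ such that the following hold for the inputs (\ref{input}) and all integers $k\ge1$, $d\ge2k$ and $q\ge2$.}

{\em (a) If $q\le[d/(Ck)]^k$, there is a code with $q$ equally likely responses and}
\begin{equation}
S\le(1+\eta)\sqrt{k/2}.
\label{upper}
\end{equation}

{\em (b) If $q\ge C^k(d/k)^{k-1}$, every code in which no response has probability above $1/q$ has}
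\begin{equation}
S\ge(1-\eta)\sqrt{k/2}.
\label{lower}
\end{equation}

{\em (c) If a code satisfies the hypotheses of (b) and also Eq~(\ref{upper}), then}
\begin{equation}
\frac1S\int_\gamma ds\,P(\br)\,{\rm dist}(\bn,V_k)^2\le4\eta.
\label{normals}
\end{equation}

Writing $x\ll y$ for $x/y\to0$, we obtain for each fixed $k$
\begin{equation}
S_{\min}(d,q)\to\sqrt{k/2},\qquad d^{k-1}\ll q\ll d^k.
\label{staircase}
\end{equation}
As a function of $\ln q/\ln d$, the least noise entropy is thus a staircase, with levels $1/\sqrt2$, $1$, $\sqrt{3/2},\dots$ in units of $\sigma$. Roughly, the reason is as follows. The cheap way to make a response rare is to demand a large value of some input. Values much above $\ln d$ hardly ever occur, so each such demand reduces the probability by at most a factor of about $d$, and $k$ of them are needed. The boundary between two responses then compares two sums of $k$ inputs. We now give the proof.

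We begin with the code in (a). It uses random exponential offsets, an idea known from graph partitioning \cite{miller} and related to the random construction of foams \cite{kindler}. Put $\delta=\eta/4$, $\beta=1+\delta$ and $\alpha=1+\delta/2$. Choose $c\ge1$ so large that
\begin{equation}
\frac{\alpha}{\alpha-1}\,e^{-(1-\alpha/\beta)c}\le\frac\delta2,
\label{choosec}
\end{equation}
and take $b=ck$ and $C\ge2e^c$. Set the last input aside, and from the others form $k$ disjoint groups of $m=\lfloor(d-1)/k\rfloor$ inputs. The hypothesis of (a) implies $d>Ck$, so $m\ge d/(2k)>2$.

For each of the $m^k$ ways $T$ of selecting one input from every group, let $s_T(\br)$ be the sum of the selected inputs. Give this unit the score $\beta s_T+\theta_T$. The offsets $\theta_T$ are drawn independently, once and for all, from the density
\begin{equation}
g(y)=\frac{e^{-y}}{1-e^{-b}},\qquad0\le y\le b,
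\end{equation}
with $g=0$ elsewhere. Let $D_T$ be the polyhedron in which $T$ has the highest score, and let $p_T$ be its probability.

A unit can win only if $s_T\ge s_{\max}-b/\beta$, where $s_{\max}=\max_Ts_T$. Let $W(\br)$ be the number of units satisfying this inequality. Then $W\le e^{\alpha b/\beta}\sum_Te^{\alpha(s_T-s_{\max})}$. The sum factors over the $k$ independent groups, and each factor has mean at most $\alpha/(\alpha-1)$ \cite{spacings}. By Eq~(\ref{choosec}),
\begin{equation}
\langle W\rangle\le\tfrac12\delta e^b\le\delta(e^b-1).
\label{contenders}
\end{equation}
All units are equally likely to be counted in $W$, so $p_T\le\langle W\rangle/m^k$ for any choice of offsets.

To find the area, write $D_T=\{\psi_T<\theta_T\}$, where
\begin{equation}
\psi_T(\br)=\max_{T'\ne T}(\beta s_{T'}+\theta_{T'})-\beta s_T.
\end{equation}
This function does not involve $\theta_T$, and $|\nabla\psi_T|\le\beta\sqrt{2k}$. By the coarea formula, the weighted area of $\partial D_T$, averaged over $\theta_T$, is $\int d^dr\,P\,|\nabla\psi_T|\,g(\psi_T)$. For all real $y$,
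\begin{equation}
g(y)\le{\rm Prob}(\theta_T>y)+\frac{{\bf1}[y\le b]}{e^b-1}.
\end{equation}
We put $y=\psi_T$, average over $\br$ and the remaining offsets, and sum over $T$. The first term gives the total probability of winning, which is $1$. The second gives at most $\langle W\rangle/(e^b-1)\le\delta$, since $\psi_T\le b$ implies $s_T\ge s_{\max}-b/\beta$. Each interface has been counted twice. The mean area of the partition $\{D_T\}$ is therefore at most $(1+\delta)^2\sqrt{k/2}$, and we fix offsets that do at least this well.

It remains to pool the winners into $q$ equally likely responses. Order the units, let $\Phi$ be the cumulative distribution of the spare input $r_d$, and set
\begin{equation}
t(\br)=\sum_{T'<T}p_{T'}+p_T\Phi(r_d),\qquad\br\in D_T.
\end{equation}
This variable is uniform on $[0,1]$. Let the response say which of $q$ equal intervals contains it. Each of the $q-1$ cuts adds at most one new surface $D_T\cap\{r_d={\rm const}\}$, of weighted area at most $p_T/2$. The added area is at most
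\begin{equation}
\frac{q\langle W\rangle}{2m^k}\le\frac\delta4\left(\frac{2e^c}{C}\right)^k\le\frac\delta4.
\end{equation}
The total is at most $(1+4\delta)\sqrt{k/2}$, which proves (a).

We turn to (b) and (c). Let $\|\bn\|_{(2k)}$ be the sum of the $2k$ largest of the numbers $|n_j|$. We will show that, under the hypotheses of (b), every code with $S\le\sqrt k$ obeys
\begin{equation}
\int_\gamma ds\,P(\br)\,\|\bn\|_{(2k)}\ge(1-\eta)k.
\label{key}
\end{equation}
Since $\|\bn\|_{(2k)}\le\sqrt{2k}$, this gives Eq~(\ref{lower}), which is trivial when $S>\sqrt k$. A code as in (c) has $S\le\sqrt k$, and
\begin{equation}
{\rm dist}(\bn,V_k)^2=2-2\|\bn\|_{(2k)}/\sqrt{2k}.
\end{equation}
So Eq~(\ref{key}) bounds the left side of Eq~(\ref{normals}) by $2-2(1-\eta)/(1+\eta)\le4\eta$.

The plan for Eq~(\ref{key}) is to condition on the response and uncover the inputs one at a time. This is in the spirit of inductive and martingale proofs of isoperimetric inequalities \cite{bobkovhoudre,bobkov,barthe}, while the way we combine the two sides of a boundary recalls paired calibrations \cite{lawlor}. From here on we use the constants
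\begin{equation}
\delta=\eta/74,\qquad\epsilon=\delta^2,\qquad M=e^{1/\epsilon}/\epsilon.
\end{equation}

Consider first a single input, with distribution $d\mu=\frac12e^{-|x|}dx$. Let $F(x)>0$ be smooth and bounded, with bounded derivative and $\int F\,d\mu=1$. Define $a=F(0)$ and
\begin{gather}
u=\min(|F-a|,1),\qquad\Gamma=\int u\,|F'|\,d\mu,\\
R=\ln F-|x|\,{\bf1}[F>M].
\end{gather}
For any cap $0\le w_0\le1$, let $w(y)=\min(w_0,\epsilon[\ln(\epsilon y)]_+)$, where $[\,\cdot\,]_+$ is the positive part. We need four estimates:
\begin{gather}
\int u^2F\,d\mu\le6\Gamma,\qquad\int_{F>3}F\,d\mu\le6\Gamma,\label{e1}\\
F(x)\le8\Gamma e^{|x|}\quad\mbox{whenever }F(x)>6,\label{e2}\\
\int e^RF\,d\mu\le1+16M\Gamma,\label{e3}\\
\int\!w(F)[F'\sgn x]_+d\mu\ge\int\!w(F)F\,d\mu-8\epsilon\Gamma.\label{e4}
\end{gather}

To derive them, introduce the convex function $h(t)=\int_0^{|t|}\min(y,1)\,dy$. The function $h(F-a)$ vanishes at $x=0$, and its derivative has absolute value $u|F'|$. Integrating outward from the origin gives
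\begin{equation}
h(F(x)-a)\le2e^{|x|}\Gamma,\qquad\int h(F-a)\,d\mu\le\Gamma.
\label{huber}
\end{equation}
The second inequality uses the fact that the mass of $\mu$ beyond a point equals its density there. By Jensen's inequality we also have $h(a-1)\le\Gamma$.

If $a>2$, then $\Gamma>1/2$, and Eq~(\ref{e1}) holds because both integrals are at most $1$. If $a\le2$, then
\begin{equation}
u^2F\le3u|F-a|\le6h(F-a),
\end{equation}
and $u=1$ wherever $F>3$, so Eq~(\ref{e1}) holds again.

For Eq~(\ref{e2}), suppose first that $a\le F(x)/2$. Then $h(F(x)-a)\ge F(x)/4$, and we apply Eq~(\ref{huber}). Otherwise $a>3$, and $\Gamma\ge h(a-1)\ge a/2>F(x)/4$.

For Eq~(\ref{e3}), convexity and $h(2t)\le4h(t)$ give $h(F-1)\le2h(F-a)+2h(a-1)$, so $\int h(F-1)\,d\mu\le4\Gamma$. Where $F\le M$ we have
\begin{equation}
F^2\le(2F-1)+2Mh(F-1).
\end{equation}
The function $2F-1$ has total integral $1$ and is positive where $F>M$. Hence $\int_{F\le M}F^2d\mu\le1+8M\Gamma$. By Eq~(\ref{e2}), $\int_{F>M}F^2e^{-|x|}d\mu\le8\Gamma$. The sum of these two integrals is the left side of Eq~(\ref{e3}).

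For Eq~(\ref{e4}), if $a>1/\epsilon$ then Eq~(\ref{e2}) at $x=0$ gives $8\epsilon\Gamma>1$, and the right side is negative. Otherwise $\Xi(y)=\int_0^yw(t)\,dt$ vanishes at $y=a$. Dropping the positive part and integrating by parts on each half--line, we find that the left side is at least
\begin{equation}
\int\sgn x\,\frac{d\,\Xi(F)}{dx}\,d\mu=\int\Xi(F)\,d\mu.
\end{equation}
Now $tw'(t)\le\epsilon$, and $w'(t)=0$ for $t<1/\epsilon$. Therefore $\Xi(y)\ge yw(y)-\epsilon y\,{\bf1}[y>3]$, and Eq~(\ref{e1}) completes the argument.

We return to a code in $d$ dimensions, with $S\le\sqrt k$ and with $Q$ domains, each of probability at most $1/q$. To work with smooth functions, we blur it slightly. Let $\varphi$ be a smooth probability density supported where $\sum_j|r_j|\le\tau$, and set
\begin{equation}
f_i=(1-\tau)\,\varphi*{\bf1}_{G_i}+\tau/Q.
\end{equation}
Draw $\br$ from $P$, and then a response $\nu$ with probability $f_\nu(\br)$. Angle brackets now denote averages over both. As $\tau\to0$, $f_i\to{\bf1}_{G_i}$ in $L^1(P)$. So for all small $\tau$ we have $e^\tau\le3/2$, each response has probability $p_i\le2/q$, and $f_\nu(\br)\ge1/2$ except with probability at most $\delta$.

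Let $\bZ=\nabla\ln f_\nu(\br)$. For a vector $\bf v$, let $L(\br,{\bf v})$ be the sum of the $k$ largest of the numbers $[v_j\sgn r_j]_+$. We claim that
\begin{gather}
\langle|\bZ|\rangle\le2e^\tau S\le3\sqrt k,\label{score1}\\
\langle L(\br,\bZ)\rangle\le e^\tau\int_\gamma ds\,P\,\|\bn\|_{(2k)}.\label{score2}
\end{gather}
The averages on the left are $\sum_i\int d^dr\,P|\nabla f_i|$ and $\sum_i\int d^dr\,P\,L(\br,\nabla f_i)$. With $\bn$ pointing into $G_i$,
\begin{equation}
\nabla f_i(\br)=(1-\tau)\int_{\partial G_i}ds({\bf y})\,\varphi(\br-{\bf y})\,\bn({\bf y}).
\end{equation}
Both $|{\bf v}|$ and $L(\br,{\bf v})$ are convex and positively homogeneous in $\bf v$, so moving them inside this integral gives upper bounds. Also $P(\br)\le e^\tau P({\bf y})$ wherever the integrand is nonzero. Each point of $\gamma$ occurs twice, with opposite normals, which gives Eq~(\ref{score1}). A given component can contribute to only one of $L(\br,\bn)$ and $L(\br,-\bn)$. Their sum is thus at most $\|\bn\|_{(2k)}$, which gives Eq~(\ref{score2}).

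Now reveal $\nu,r_1,\dots,r_d$ in this order. Given $\nu,r_1,\dots,r_{j-1}$, the next input has distribution $F_j(x)\,d\mu(x)$. Explicitly, if $f^{(j)}$ is the average of $f_\nu$ over $r_{j+1},\dots,r_d$ with respect to the product of the measures $\mu$, then $F_j=f^{(j)}/f^{(j-1)}$. Our one--dimensional estimates apply to each $F_j$. They define a number $\Gamma_j$, known before $r_j$ is revealed, and functions $u$ and $R$, whose values at $r_j$ we call $u_j$ and $R_j$. Telescoping the product, and differentiating under the integral, we get
\begin{gather}
\prod_jF_j(r_j)=f_\nu(\br)/p_\nu,\label{product}\\
z_j\equiv\frac{F_j'(r_j)}{F_j(r_j)}=\langle Z_j\,|\,\nu,r_1,\dots,r_j\rangle.\label{conditional}
\end{gather}

The first step is to show that $\sum_j\Gamma_j$ is usually at most of order $k$, however large $d$ may be. Put $B=k/\delta^2$. Let $I_j=1$ if $\sum_{i<j}u_i^2\le B$, and $I_j=0$ otherwise. Then $I_j$ is known before $r_j$ is revealed, and $\sum_jI_ju_j^2\le B+1\le2B$. Equations (\ref{conditional}) and (\ref{score1}), with the Cauchy--Schwarz inequality, give
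\begin{align}
\Big\langle\sum_jI_j\Gamma_j\Big\rangle
&=\Big\langle\sum_jI_ju_j|z_j|\Big\rangle
\le\Big\langle\sum_jI_ju_j|Z_j|\Big\rangle\nonumber\\
&\le\sqrt{2B}\,\langle|\bZ|\rangle\le5k/\delta.
\label{budget}
\end{align}
By Eq~(\ref{e1}), $\langle\sum_jI_ju_j^2\rangle\le30k/\delta$. If any $I_j$ vanishes then $\sum_jI_ju_j^2>B$, so this happens with probability at most $30\delta$.

The second step is to show that $F_j(r_j)$ is usually large for at least $k$ inputs. By Markov's inequality, each of the following fails with probability at most $\delta$:
\begin{gather}
\sum_jI_j\Gamma_j\le5k/\delta^2,\label{g1}\\
\sum_jR_j\le16M\sum_j\Gamma_j+\ln(1/\delta),\label{g2}\\
\sum_j\big[|r_j|-\ln(d/k)\big]_+\le k/\delta.\label{g3}
\end{gather}
For Eq~(\ref{g1}) we use Eq~(\ref{budget}). For Eq~(\ref{g2}) we apply Eq~(\ref{e3}) to each input in turn, which shows that $\exp\sum_j(R_j-16M\Gamma_j)$ has mean at most $1$. For Eq~(\ref{g3}) we note that $\br$ has distribution $P$, so the left side has mean $k$.

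Call an outcome typical if these three inequalities hold, all $I_j=1$, and $f_\nu(\br)\ge1/2$. Typical outcomes have probability at least $1-34\delta$. Let $J$ be the set of $j$ for which $F_j(r_j)>M$. For a typical outcome, Eq~(\ref{product}) gives
\begin{align}
\ln(q/4)&\le\sum_{j\in J}|r_j|+\sum_jR_j\nonumber\\
&\le|J|\ln\frac dk+\frac k\delta+\frac{80Mk}{\delta^2}+\ln\frac1\delta.
\label{count}
\end{align}
Increase $C$, if necessary, so that $\ln C>\ln(4/\delta)+1/\delta+80M/\delta^2$. Since $q\ge C^k(d/k)^{k-1}$, Eq~(\ref{count}) then rules out $|J|\le k-1$. Every typical outcome has $|J|\ge k$.

The last step converts these $k$ inputs into boundary area. Define weights successively by
\begin{equation}
w_j=I_j\min\Big(1,\;k-\sum_{i<j}w_i,\;\epsilon\big[\ln(\epsilon F_j(r_j))\big]_+\Big).
\end{equation}
We always have $0\le w_j\le1$ and $\sum_jw_j\le k$, so $L(\br,\bZ)\ge\sum_jw_j[Z_j\sgn r_j]_+$. For a typical outcome, each $j\in J$ either receives weight $1$ or brings the total to $k$. As $|J|\ge k$, the total is then exactly $k$.

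Each $w_j$ depends only on $\nu,r_1,\dots,r_j$, and its cap $\min(1,k-\sum_{i<j}w_i)$ is known before $r_j$ is revealed. We can therefore use Eq~(\ref{conditional}) with Jensen's inequality, then Eq~(\ref{e4}), and then Eq~(\ref{budget}):
\begin{align}
\langle L(\br,\bZ)\rangle
&\ge\Big\langle\sum_jw_j[z_j\sgn r_j]_+\Big\rangle\nonumber\\
&\ge\Big\langle\sum_jw_j\Big\rangle-8\epsilon\Big\langle\sum_jI_j\Gamma_j\Big\rangle\nonumber\\
&\ge(1-34\delta)k-40\delta k=(1-\eta)k.
\end{align}
Combining this with Eq~(\ref{score2}) and letting $\tau\to0$ proves Eq~(\ref{key}), and with it (b) and (c).

Because $C$ does not depend on $k$, we can also treat a population of $N$ binary neurons that uses all $q=2^N$ patterns equally, with $\ln d\ll N\ll d$. Put $k_*=N\ln2/\ln(d/N)$, which tends to infinity. For $k=\lceil(1\pm\eta)k_*\rceil$ we have $\ln(d/k)\sim\ln(d/N)\to\infty$. So (a) eventually applies with the upper sign, and (b) with the lower sign. Since $\eta$ is arbitrary,
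\begin{equation}
S_{\min}(d,2^N)\sim\sqrt{\frac{N\ln2}{2\ln(d/N)}}.
\label{population}
\end{equation}
This lies below the Gaussian bound (\ref{gauss}) by the diverging factor $\sqrt{\ln(d/N)}$. It is also far below what can be done if every cell is a perceptron acting directly on the inputs. In that case equally likely patterns force $S\ge N/(2\sqrt\pi)$ \cite{perceptrons}.

Our results have two main limitations, besides the small noise approximation. They do not give the shape of the transition between two levels, where $q$ is comparable to $d^k$. And the constant $C$ supplied by the proof is very large, so Eqs~(\ref{staircase}) and (\ref{population}) are asymptotic laws, without useful error bounds at the dimensions of any particular sensory system.

In summary, for many independent exponential inputs and weak shared noise, the least noise entropy of $q$ equally likely responses rises in steps. Its limit is $\sigma\sqrt{k/2}$ throughout $d^{k-1}\ll q\ll d^k$, so that within this range extra responses cost nothing to leading order. The integer $k$ can be read from the geometry of any nearly optimal code, since over most of its boundary the decision depends locally on $2k$ inputs with nearly equal weights. One such code expands the input into many sums of a few components and keeps the winner. Circuits with a similar form are found in the insect mushroom body and the cerebellum, where they have been interpreted in terms of similarity search \cite{dasgupta} and the dimension of the representation \cite{litwin}. Here sparse sampling of the inputs follows from information maximization alone, with no cost assigned to connections.

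\begin{thebibliography}{99}

\bibitem{attneave}
F. Attneave, Psychol. Rev. {\bf 61}, 183 (1954).

\bibitem{barlow}
H. B. Barlow, in {\em Sensory Communication}, edited by W. A. Rosenblith (MIT Press, Cambridge, 1961), p.~217.

\bibitem{laughlin}
S. B. Laughlin, Z. Naturforsch. {\bf 36c}, 910 (1981).

\bibitem{ruderman}
D. L. Ruderman and W. Bialek, Phys. Rev. Lett. {\bf 73}, 814 (1994).

\bibitem{sharpee}
T. Sharpee and W. Bialek, PLoS ONE {\bf 2}, e646 (2007); arXiv:q-bio/0703046.

\bibitem{fitzgerald}
J. D. Fitzgerald and T. O. Sharpee, Phys. Rev. E {\bf 80}, 031914 (2009); arXiv:0909.0700.

\bibitem{survey}
E. Milman, {\em Multi-bubble isoperimetric problems}, arXiv:2510.07078.

\bibitem{milman}
E. Milman and J. Neeman, Ann. Math. {\bf 195}, 89 (2022); arXiv:1805.10961.

\bibitem{levygromov}
{\em L\'evy--Gromov isoperimetric inequalities for clusters}, arXiv:2612.38858.

\bibitem{yu}
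L. Yu, {\em Sharp small-volume isoperimetry from log-Sobolev inequalities}, arXiv:2609.23537.

\bibitem{bobkovhoudre}
S. G. Bobkov and C. Houdr\'e, Ann. Probab. {\bf 25}, 184 (1997).

\bibitem{regularity}
Precisely, the $G_i$ are sets of locally finite perimeter, $\partial G_i$ is the reduced boundary, and $ds$ is $(d-1)$--dimensional Hausdorff measure. Almost every point of $\gamma$ then lies on exactly two of the $\partial G_i$, with opposite normals. For this fact, and for the Gauss--Green and coarea formulas, see L. Ambrosio, N. Fusco, and D. Pallara, {\em Functions of Bounded Variation and Free Discontinuity Problems} (Oxford University Press, 2000), Chap.~3 and Sec.~4.4.

\bibitem{private}
Ref.~\cite{fitzgerald} instead adds the boundary areas of the individual cells, as is appropriate when each has its own noise. That sum is at least $S$, so our lower bounds apply to it. For codes in which exactly one of $q$ cells fires in the absence of noise, the sum is $2S$. Among such codes, with equal firing probabilities, its infimum therefore tends to $\sqrt{2k}$ in the range of Eq~(\ref{staircase}).

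\bibitem{gaussian}
Adding unused inputs does not change $S$, so we may assume $d\ge q$. The optimal domain $G_i$ is then the set where $r_i$ is the largest of $r_1,\dots,r_q$. For unit variance, $r_iP=-\partial_iP$, and the divergence theorem shows that $\int_{G_i}d^dr\,r_iP$ is $1/\sqrt2$ times the weighted area of $\partial G_i$. Summing over $i$ gives $\sqrt2\,S=\langle\max_{i\le q}r_i\rangle\sim\sqrt{2\ln q}$. Variance $2$ reduces $S$ by a further factor $\sqrt2$.

\bibitem{miller}
G. L. Miller, R. Peng, and S. C. Xu, in {\em Proc. 25th ACM Symposium on Parallelism in Algorithms and Architectures} (2013), p.~196.

\bibitem{kindler}
G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, in {\em Proc. 49th IEEE Symposium on Foundations of Computer Science} (2008), p.~189.

\bibitem{spacings}
The factor for one group is $\sum_ie^{-\alpha(r_{\max}-r_i)}$. If $\Phi$ is the cumulative distribution of one input, the increasing map $x\mapsto-\ln[1-\Phi(x)]$ has slope at most $1$ and turns the inputs into one--sided exponential variables. It can only shrink the gaps $r_{\max}-r_i$, so it suffices to treat one--sided variables. Their successive gaps, counted from the top, are independent and exponential with rates $1,2,\dots,m-1$. The mean of the factor is thus at most $\sum_{j=0}^{m-1}a_j$, where $a_j=\prod_{i=1}^ji/(i+\alpha)$. The identity
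\begin{equation}
(\alpha-1)a_j=(j+\alpha)a_j-(j+1+\alpha)a_{j+1}
\end{equation}
bounds this sum by $\alpha/(\alpha-1)$.

\bibitem{bobkov}
S. G. Bobkov, Ann. Probab. {\bf 25}, 206 (1997).

\bibitem{barthe}
F. Barthe and B. Maurey, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 36}, 419 (2000).

\bibitem{lawlor}
G. Lawlor and F. Morgan, Pacific J. Math. {\bf 166}, 55 (1994).

\bibitem{perceptrons}
If all patterns are equally likely, the $N$ planes are distinct and each bisects the probability, so each passes through the origin. The weighted area of such a plane is the density of $\bn\cdot\br$ at zero, which is
\begin{equation}
\int\frac{dt}{2\pi}\prod_j\frac1{1+n_j^2t^2}\ge\int\frac{dt}{2\pi}\,e^{-t^2}=\frac1{2\sqrt\pi}.
\end{equation}

\bibitem{dasgupta}
S. Dasgupta, C. F. Stevens, and S. Navlakha, Science {\bf 358}, 793 (2017).

\bibitem{litwin}
A. Litwin-Kumar, K. D. Harris, R. Axel, H. Sompolinsky, and L. F. Abbott, Neuron {\bf 93}, 1153 (2017).

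\end{thebibliography}
\end{document}
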